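# Approximating Random Positional Encodings with the Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Random positional encodings (PEs) average a graph neural network (GNN) over random node inputs. In the R-PEARL framework of Kanatsoulis et al. (2025), a bound on the norms of the layers yields stability and a sample complexity of order $\epsilon^{-2}$ on graphs of any size. Random inputs are also known to take GNNs beyond every level of the Weisfeiler-Leman (WL) hierarchy. We show that the same norm bound returns them to the hierarchy at every fixed accuracy. At fixed depth, the expected encoding with Gaussian inputs is within $O(\log k/\sqrt k)$ of a function of the $k$-dimensional WL colors, in root mean square over nodes. The bound is independent of the graph size, the degrees, the width and the filter order. It extends to multivariate node updates at a cost polynomial in their dimension, and in that class the exponent $1/2$ is optimal at constant depth. For scalar activations we prove a lower bound with exponent $3/2$.

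## 1 Introduction

PEs give GNNs and graph transformers structural information that they cannot compute on their own. The PEARL framework (Kanatsoulis et al., 2025) learns them with a message-passing network. Its random variant, R-PEARL, runs the network on $M$ independent noise vectors and averages the outputs. Its basis variant, B-PEARL, uses the standard basis vectors instead.

The guarantees for R-PEARL are of two kinds. Its sample complexity and stability are proved for *normalized* networks, whose layers do not expand distances. Its expressive power, such as cycle counting, is proved without this restriction. The wider literature also obtains expressivity from large weights. GNNs with random inputs are universal on graphs of a fixed size (Abboud et al., 2021; Gonon et al., 2026). For every $k$, some such network separates graphs that the $k$-dimensional folklore WL test ($k$-FWL) does not (Nerem et al., 2026). In these constructions the network, and with it the Lipschitz constant, may depend on the size or on $k$.

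**Question:** How far beyond the WL hierarchy can R-PEARL go under the normalization that makes it stable and sample efficient?

We show that its distance from the $k$-th level is $\tilde O(k^{-1/2})$, uniformly over graphs. Accuracy $\epsilon$ is therefore reached with $\tilde O(\epsilon^{-2})$ WL dimensions, the same order as the number of samples. To our knowledge, this is the first size-independent upper bound on GNNs with random inputs in terms of the deterministic WL hierarchy.

We also construct normalized networks of constant depth at distance $k^{-1/2-\epsilon}$ from that level. They compute a global parity without ever rounding the noise to bits.

## 2 Preliminaries

Let $\mathcal G$ be a simple graph with $N$ nodes. Its graph shift operator $S$ is the adjacency matrix, the Laplacian, a normalized version of either, or the random walk matrix. Vector norms are Euclidean, matrix norms are operator norms, and $\|p\|_{\rm rms}=\|p\|/\sqrt N$.

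**Networks.** Each of the $L$ layers has any number of *blocks*, and each block has $B$ channels. Block $g$ of layer $l$ computes

$$x^{(l)}_{g,v}=\sigma^{(l)}_g\Big(\Big[\sum_f H^{(l)}_{gf}\,x^{(l-1)}_f\Big]_v\Big),\qquad H^{(l)}_{gf}=\sum_{i=0}^{K-1}S^i\otimes\Theta^{(l)}_{gf,i},\tag{1}$$

where $\sigma_g^{(l)}:\mathbb R^B\to\mathbb R^B$ and the $\Theta$ are $B\times B$ weight matrices. Biases are part of $\sigma$. The input is one block, with $q\in\mathbb R^N$ in its first channel and zeros elsewhere. The output $\Phi(\mathcal G,q)\in\mathbb R^N$ is one channel of layer $L$. For independent $q,q^{(1)},\dots,q^{(M)}\sim\mathcal N(0,I_N)$, the expected and empirical encodings are

$$P(\mathcal G)=\mathbb E\,\Phi(\mathcal G,q),\qquad P_M(\mathcal G)=\frac1M\sum_{m=1}^M\Phi(\mathcal G,q^{(m)}).$$

**Assumption 2.1 (Normalization).** Every $\sigma_g^{(l)}$ is 1-Lipschitz, and $\sum_f\|H^{(l)}_{gf}\|\le1$ for all $g,l$.

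Kanatsoulis et al. assume $F$ scalar features, a 1-Lipschitz activation, and filters of norm at most $1/F$. This is covered by $B=1$. Taking $B>1$ covers their extension in which $\sigma$ is a node-wise MLP.

More generally, suppose the two quantities in Assumption 2.1 are at most $a_l$ and $\beta_l$ in layer $l$. We call $\Gamma=\prod_l a_l\beta_l$ the *gain*. Rescaling the filters and activations shows that $\Phi/\Gamma$ is a normalized network.

**WL invariants.** Let $k\ge2$. A function of a graph and at most $k+1$ of its nodes is *$k$-invariant* if it depends only on which formulas of $(k+1)$-variable counting logic they satisfy. A node encoding is $k$-invariant exactly when it is a function of the stable $k$-FWL color of $(v,\dots,v)$ (Cai et al., 1992).

We use the standard closure rules (see Geerts and Reutter, 2022). Adjacency and equality are $k$-invariant. Invariance is preserved by applying functions, taking limits and summing over node indices, provided at most $k+1$ node indices are in use at once.

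## 3 Our Work: R-PEARL Is Approximately a WL Invariant

### 3.1 The approximation bound

**Theorem 3.1 (WL Approximation).** There is an absolute constant $C$ with the following property. For every network (1) and every $k\ge2$, there is a $k$-invariant node encoding $\hat P$ such that

$$\|P(\mathcal G)-\hat P(\mathcal G)\|_{\rm rms}\le\epsilon_k:=C\,B^3L^4\,\frac{\log k}{\sqrt k}$$

on every graph $\mathcal G$ on which Assumption 2.1 holds.

The proof is in Appendix B. We treat each feature as a multiplication operator on functions of the noise, and replace it by an operator on polynomials of degree $O(k)$. Such an operator is a matrix indexed by tuples of nodes, so $k$-FWL can compute with it.

The difficulty is to keep $N$ out of the error. A filter of norm one can have rows of $\ell_1$ norm $\sqrt N$, so errors at different nodes may accumulate. We therefore propagate the *Jacobian* of the network. It is built from filters and block-diagonal matrices, and the error of a block-diagonal matrix is a maximum over nodes. Gaussian integration by parts then rebuilds each feature from its gradient.

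### 3.2 Sample complexity

**Corollary 3.2 (Samples and Dimensions).** For some $k=O(B^6L^8M\log^2(2BLM))$, the encoding of Theorem 3.1 satisfies $\mathbb E\|P_M-\hat P\|_{\rm rms}^2\le2/M$.

*Proof.* Each output coordinate is 1-Lipschitz in $q$, so its variance is at most one by the Gaussian Poincaré inequality. The expectation is thus at most $1/M+\epsilon_k^2$. Choose $k$ with $\epsilon_k^2\le1/M$. ∎

Up to its own guaranteed sampling error, R-PEARL with $M$ samples and fixed $B,L$ is a WL invariant of dimension $\tilde O(M)$.

### 3.3 Expressive power

**Corollary 3.3 (Margin and Gain).** Suppose $k$-FWL does not distinguish $\mathcal G$ from $\mathcal G'$, and $\Phi$ has gain $\Gamma$, with the same layer bounds on both graphs. Identify their nodes by any bijection that preserves the $k$-FWL colors. Then

$$\|P(\mathcal G)-P(\mathcal G')\|_{\rm rms}\le2\Gamma\epsilon_k.$$

*Proof.* Apply Theorem 3.1 to $\Phi/\Gamma$ and use $\hat P(\mathcal G)=\hat P(\mathcal G')$. ∎

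The same bound follows for mean-pooled outputs. At fixed $B$ and $L$, separating *any* such pair by a constant margin requires gain $\Omega(\sqrt k/\log k)$.

### 3.4 Other input distributions

Every distribution with finite variance is the law of $\phi(t)$ for a standard Gaussian $t$ and some $\phi\in L^2$.

**Corollary 3.4 (General Inputs).** For i.i.d. inputs with this law, Theorem 3.1 holds with error $\|\phi-\phi_a\|_{L^2}+16a\epsilon_k$, for any $a$-Lipschitz function $\phi_a$.

*Proof.* Replacing $\phi$ by $\phi_a$ changes $P$ by at most $\|\phi-\phi_a\|_{L^2}$ in rms norm. The result is a Gaussian network of depth $L+1$ and gain $a$. ∎

Lipschitz functions are dense in $L^2$, so the error tends to zero uniformly over graphs for every such law. It is $O(\epsilon_k)$ for uniform inputs and $O(\epsilon_k^{1/3})$ for random signs.

## 4 Our Work: The Exponent 1/2 Is Optimal

### 4.1 The lower bound

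**Theorem 4.1 (Optimality).** For every $\epsilon>0$ there is $L$ such that, for all large $k$, there are connected simple graphs $\mathcal G^+,\mathcal G^-$ that $k$-FWL does not distinguish, and networks with the following properties. The networks have depth at most $L$, use the adjacency matrix, and are normalized on both graphs.

1. One network has $B\le k^\epsilon$, and every $k$-invariant encoding is at rms distance at least $k^{-1/2-\epsilon}$ from its $P$ on one of the two graphs.
2. Another has $B=1$, and the same holds with $k^{-3/2-\epsilon}$.

Hence Theorem 3.1 cannot be improved to $C_L\,\mathrm{poly}(B)\,k^{-\alpha}$ for any $\alpha>1/2$. The networks use high-order filters and activations designed for the purpose, as Assumption 2.1 allows.

The proof is in Appendix C. The two graphs differ in a parity of $n\approx k$ local signs. Extracting all the signs from Gaussian noise costs a gain of about $n$, and distributing their parity costs another $\sqrt n$. This gives part 2. For part 1 we avoid the first cost by hiding each sign in an orthogonal matrix that depends continuously on the noise.

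### 4.2 Relation to B-PEARL

**Remark 4.2.** In B-PEARL, the feature of node $v$ on input $e_m$ is computed from the pair $(m,v)$ with three node indices. So B-PEARL is exactly 2-invariant, as is known for node-marking GNNs (Frasca et al., 2022). By Theorem 4.1, normalized R-PEARL is not exactly contained in any level. By Theorem 3.1, it lies in the uniform closure of the hierarchy.

## 5 Related Work

The closest work falls into three groups: i) GNNs with random inputs (Abboud et al., 2021; Sato et al., 2021; Kanatsoulis and Ribeiro, 2024; Gonon et al., 2026; Nerem et al., 2026); ii) WL upper bounds for deterministic models (Geerts and Reutter, 2022; Frasca et al., 2022; Böker et al., 2023; Zhang et al., 2024); iii) Gaussian analysis and Hermite truncation (Nourdin and Peccati, 2012; Tong et al., 2022; Wu et al., 2026). Appendix A compares them with our results.

## 6 Conclusion

The normalization that lets R-PEARL use a number of samples independent of the graph also bounds the WL dimension needed to approximate it. Both scale as $\epsilon^{-2}$, up to logarithms. The exponent is optimal when multivariate node updates are allowed. For scalar activations we have only placed it between $1/2$ and $3/2$. We have not optimized the powers of $B$ and $L$, or the rate for discrete inputs.

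## Appendix A: Related Work

**GNNs with random inputs.** Abboud et al. and Gonon et al. prove universality at a fixed graph size. Sato et al. and Kanatsoulis and Ribeiro show that specific local algorithms and counts are computable. The closest work is Nerem et al., who study expected outputs under a size-independent Lipschitz bound in the maximum norm. They reduce continuous inputs to finitely many random colors, prove that the models are not universal across sizes, and show that they are incomparable with each $k$-FWL. Their upper bounds are in terms of a randomized color refinement. Ours show that the advantage over deterministic $k$-FWL vanishes with $k$ at bounded gain, and give the rate. Their framework includes max aggregation, which (1) does not.

**WL upper bounds.** Counting indices to bound WL dimension follows Cai et al. and Geerts and Reutter. Frasca et al. and Zhang et al. place node-marking and spectral invariant GNNs within 2-FWL. Böker et al. give a metric version of the 1-WL bound for deterministic Lipschitz networks. Our lower bound uses the gadgets and pebble strategy of Cai et al.

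**Gaussian analysis.** The Hermite and covariance identities below are classical (Nourdin and Peccati). Truncating the Hermite degree and controlling the leakage under unitary evolution is a familiar idea in the simulation of bosonic systems (Tong et al.). Wu et al. use Hermite expansions to estimate the expected output of wide MLPs with random weights. Here the weights are arbitrary subject to Assumption 2.1.

## Appendix B: Proof of Theorem 3.1

### B.1 Parameters and norms

Throughout, $C$ denotes absolute constants. With $C_1$ a large absolute constant, set

$$d=\lfloor k/10\rfloor,\quad j=\lceil C_1BL^2\log d\rceil,\quad r=\frac{2j}{\sqrt d},\quad\Lambda=\frac1{2Lr},\quad\lambda=\frac{\Lambda}{\sqrt B}.$$

If $d<2$ or $\lambda<1$, then $\epsilon_k\ge1$ for a suitable $C$. In that case take $\hat P=\Phi(\mathcal G,0)$, which is 2-invariant and has error at most $\mathbb E\|q\|_{\rm rms}\le1$. From now on $d\ge2$, $j\le d$, and $1\le\lambda\le\Lambda\le\sqrt d/4$.

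For a smooth map $x$ on $\mathbb R^n$, we view $\nabla^ix(q)$ as a linear map on $(\mathbb R^n)^{\otimes i}$ with its Euclidean norm, and write $\|\nabla^ix(q)\|$ for its operator norm. For scalar $x$ this is the Euclidean norm of the array of partial derivatives.

Let $\mathcal H$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^N$. Write $\psi=\sum_m\psi_m$ for the decomposition by Hermite degree, and $\Pi$ for the projection onto degrees at most $d$. Recall that $\mathbb E\|\nabla^i\psi\|^2=\sum_m i!\binom mi\|\psi_m\|^2$. Let $\mathcal W\subset\mathcal H$ be the Hilbert space with norm

$$\|\psi\|_{\mathcal W}^2=\sum_{i\ge0}\Big(\frac{r^i}{i!}\Big)^2\mathbb E\|\nabla^i\psi\|^2=\sum_mw_m^2\|\psi_m\|^2,\qquad w_m^2=\sum_i\binom mi\frac{r^{2i}}{i!}.$$

The weights are nondecreasing, $w_0=1$, and polynomials are dense in $\mathcal W$. For $m\ge d$, the term $i=j$ gives $w_m^2/m\ge(mr^2/j^2)^j/m\ge4^j/d$. Hence

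$$\|(I-\Pi)\psi\|\le\|\nabla(I-\Pi)\psi\|\le\delta\|\psi\|_{\mathcal W},\qquad\delta:=\sqrt d\,2^{-j}.\tag{2}$$

We identify functions with multiplication operators. Matrices of operators act on Hilbert direct sums of copies of $\mathcal H$ or $\mathcal W$. For such a matrix $A$, with $\mathcal H$-adjoint $A^*$, put

$$[\![A]\!]=\max\{\|A\|_{\mathcal W\to\mathcal H},\ \|A^*\|_{\mathcal W\to\mathcal H}\}.$$

For a scalar matrix $H$ we have $[\![HA]\!]\le\|H\|[\![A]\!]$. If $A$ is block diagonal, $[\![A]\!]$ is the maximum over its blocks.

### B.2 Smoothing the activations

**Lemma B.1.** To each 1-Lipschitz $\sigma:\mathbb R^B\to\mathbb R^B$ one can assign a real trigonometric polynomial $\tau(s)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot s}$, with frequencies in $\frac{\pi}{2\lambda}\mathbb Z^B\cap[-\lambda,\lambda]^B$, such that

$$\|\tau(s)-\sigma(s)\|\le C\frac{\sqrt B+\|s\|^2}{\lambda},\qquad\|\nabla^i\tau\|\le\Lambda^{i-1}\ \ (i\ge1),\qquad\sum_\omega\|\omega\|\|c_\omega\|\le d^B.$$

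*Proof.* Precompose $\sigma$, in each coordinate, with the $4\lambda$-periodic triangle wave that is the identity on $[-\lambda,\lambda]$. The wave is 1-Lipschitz and moves a number $t$ by at most $2(|t|-\lambda)_+\le t^2/(2\lambda)$. Then convolve in each coordinate with the Jackson density, proportional to $(\sin(\lambda t/4)/t)^4$. Its Fourier transform is supported in $[-\lambda,\lambda]$ and its second moment is $C/\lambda^2$. The result $\tau$ is 1-Lipschitz, has the stated frequencies, and satisfies the first bound.

For a unit vector $u$, the vector $\nabla\langle u,\tau\rangle$ has norm at most one. By Bernstein's inequality, each of its $B^{i-1}$ partial derivatives of order $i-1$ has norm at most $\lambda^{i-1}$. This gives the second bound.

The Fourier coefficients $\mathrm ic_\omega\omega^T$ of $\nabla\tau$ have norm at most one, and there are at most $(3\lambda^2)^B\le d^B$ of them. ∎

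### B.3 Rebuilding a function from its gradient

For $\rho\in[0,1]$, define an isometry $V_\rho:\mathcal H\to\mathcal H\otimes\mathcal H$ by $V_\rho\psi(q,q')=\psi(\rho q+\sqrt{1-\rho^2}\,q')$. Let

$$\mathcal T(A)=\int_0^1V_\rho^*(A\otimes I)V_\rho\,d\rho,$$

applied entrywise to matrices of operators. For a bounded function $f$, $\mathcal T(f)$ is the function $\int_0^1\mathbb E_{q'}f(\rho q+\sqrt{1-\rho^2}\,q')\,d\rho$.

The map $V_\rho$ preserves total Hermite degree and the $w_m$ are nondecreasing. So $V_\rho$ is a contraction from $\mathcal W$ to $\mathcal W\otimes\mathcal H$. Since also $\mathcal T(A)^*=\mathcal T(A^*)$, we get $[\![\mathcal T(A)]\!]\le[\![A]\!]$.

For a bounded column of operators $G:\mathcal H\to\mathcal H^N$, define the self-adjoint operator

$$\mathcal Z(G)=\Pi\,\mathcal T(G)^*(\nabla\Pi)+(\nabla\Pi)^*\,\mathcal T(G)\,\Pi.$$

**Lemma B.2.** Let $z$ be a smooth, real, 1-Lipschitz function with mean zero, and let $G_z$ be the column of its partial derivatives. If $[\![G-G_z]\!]\le\eta$, then

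$$\|\mathcal Z(G)\Pi-\Pi z\|_{\mathcal W\to\mathcal H}\le2\sqrt d\,\eta+2\delta.$$

Here $\Pi z$ denotes the adjoint of the bounded operator $z\Pi$.

*Proof.* The vector field $Y=\mathcal T(G_z)$ has norm at most one everywhere. The Gaussian covariance identity states that $\mathbb E[zf]=\mathbb E[Y\cdot\nabla f]$ for polynomials $f$. Taking $f=\bar\phi\psi$ gives

$$\langle\phi,z\psi\rangle=\langle Y\phi,\nabla\psi\rangle+\langle\nabla\phi,Y\psi\rangle.\tag{3}$$

Thus $\mathcal Z(G_z)=\Pi z\Pi$. The operator $\nabla\Pi$ has norm at most $\sqrt d$ both on $\mathcal H$ and on $\mathcal W$. Therefore $\|\mathcal Z(G)-\Pi z\Pi\|_{\mathcal W\to\mathcal H}\le2\sqrt d\,\eta$.

Next apply (3) to a unit vector $\phi=\Pi\phi$ and to $\psi'=(I-\Pi)\psi$. Together with (2), this gives

$$\|\Pi z\psi'\|\le\|\nabla\psi'\|+\sqrt d\,\|\psi'\|\le2\|\nabla\psi'\|\le2\delta\|\psi\|_{\mathcal W}.$$

Adding the two bounds proves the lemma. ∎

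### B.4 The invariant encoding

To each block we attach a vector $p\in(\mathbb R^B)^N$, which approximates its mean, and an $NB\times N$ matrix $\hat R$ of operators, which stands for its Jacobian. For the input block, $p=0$ and $\hat R=R\,\Pi$, where $R$ is the constant Jacobian of the input.

For a later block $g$, with layer superscripts dropped, put

$$\mu=\sum_fH_{gf}p_f,\qquad\hat J=\sum_fH_{gf}\hat R_f.$$

Let $\tau_v$, with coefficients $c_{v,\omega}$, be the polynomial that Lemma B.1 assigns to $\sigma_g(\mu_v+\cdot)$. Let $\hat J_{v,a}$ be the row of $\hat J$ for node $v$ and channel $a$. Define

$$U_{v,\omega}=\exp\Big(\mathrm i\sum_a\omega_a\,\mathcal Z(\hat J_{v,a}^*)\Big)\Pi,\qquad p_{g,v}=\sum_\omega c_{v,\omega}\langle1,U_{v,\omega}1\rangle,$$

$$\hat D=\operatorname{diag}_v\Big(\sum_\omega\mathrm i\,c_{v,\omega}\omega^T\,U_{v,\omega}\Big),\qquad\hat R_g=\hat D\hat J.$$

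The exponent commutes with $\Pi$, so $U_{v,-\omega}=U_{v,\omega}^*$ and $p_g$ is real. We let $\hat P$ be the output channel of $p$ in layer $L$.

**Lemma B.3.** $\hat P$ is $k$-invariant.

*Proof.* For a tuple $\bar u$ of $m\le d$ nodes in which $v$ occurs $\alpha_v$ times, let $e_{\bar u}=(m!)^{-1/2}\prod_v\mathrm{He}_{\alpha_v}(q_v)$, where $\mathrm{He}_n$ is the monic Hermite polynomial. There are $m!/\alpha!$ tuples with multiplicities $\alpha$, and $\|e_{\bar u}\|^2=\alpha!/m!$. Hence $\Pi=\sum_{\bar u}e_{\bar u}e_{\bar u}^*$.

Describe an operator $A=\Pi A\Pi$ by the array $\langle e_{\bar u},Ae_{\bar w}\rangle$. Products of operators become matrix products of arrays, which use three tuples. The arrays of $\Pi$ and $\partial_v\Pi$, and the numbers $\langle e_{\bar s}\otimes e_{\bar t},V_\rho e_{\bar u}\rangle$, depend only on $\rho$ and on which indices are equal. So the array of $\Pi\mathcal T(A)\Pi$ is obtained from that of $A$ with five tuples.

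The filter entries are 2-invariant, exponentials are limits of polynomials, and $c_{v,\omega}$ is a function of $\mu_v$. Every step therefore uses at most $5d+3\le k+1$ node indices. ∎

### B.5 A companion network

We compare these operators with an ordinary network whose pre-activations are centered. Let $y^{(0)}=x^{(0)}$, and for each later block set

$$\zeta=\sum_fH_{gf}(y_f-\mathbb Ey_f),\qquad y_{g,v}=\tau_v(\zeta_v).$$

Each $\zeta$ and $y_g$ is a 1-Lipschitz function of $q$. Their Jacobians are $J=\sum_fH_{gf}R_f$ and $R_g=DJ$. Here $D$ is given by the formula for $\hat D$, with $e^{\mathrm i\omega\cdot\zeta_v}$ in place of $U_{v,\omega}$.

**Lemma B.4.** If $\omega\in\mathbb R^B$ and $\|\omega\|\le\Lambda$, then $\|e^{\mathrm i\omega\cdot\zeta_v}\|_{\mathcal W\to\mathcal W}\le e$.

*Proof.* Let $\mathfrak m(x)=\sum_{i\ge1}\frac{r^i}{i!}\sup_q\|\nabla^ix(q)\|$. Assumption 2.1 gives $\mathfrak m(\zeta)\le\max_f\mathfrak m(y_f)$.

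The node-wise map $\tau=(\tau_v)_v$ on $\mathbb R^{NB}$ satisfies $\|\nabla^i\tau\|\le\Lambda^{i-1}$, because different nodes read disjoint sets of entries of a tensor. Operator norms multiply under tensor products. Faà di Bruno's formula therefore gives

$$\Lambda\mathfrak m(y_g)\le\sum_{i\ge1}\frac{(\Lambda\mathfrak m(\zeta))^i}{i!}=e^{\Lambda\mathfrak m(\zeta)}-1.$$

At the input, $\Lambda\mathfrak m=\Lambda r=1/(2L)$. Since $e^{1/t}-1\le1/(t-1)$ for $t>1$, induction gives $\Lambda\mathfrak m(y_g^{(l)})\le1/(2L-l)\le1$.

The same formula now yields $1+\mathfrak m(e^{\mathrm i\omega\cdot\zeta_v})\le e^{\Lambda\mathfrak m(\zeta)}\le e$. By the Leibniz rule and Young's inequality $\|a*b\|_{\ell_2}\le\|a\|_{\ell_1}\|b\|_{\ell_2}$, this quantity bounds the norm of multiplication on $\mathcal W$. ∎

**Lemma B.5.** For every block and every node, $\|p_{g,v}-\mathbb Ey_{g,v}\|\le1/d$.

*Proof.* Let $\eta_l$ be the maximum of $[\![\hat R_g-R_g]\!]$ over layer $l$. By (2), $\eta_0\le\delta$. In layer $l$ we have $[\![\hat J-J]\!]\le\eta_{l-1}$.

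Fix $v$ and a frequency $\omega$, so that $\|\omega\|\le\Lambda$. Put $z=\omega\cdot\zeta_v$ and $Z=\sum_a\omega_a\mathcal Z(\hat J_{v,a}^*)$. Lemma B.2, applied to $z/\|\omega\|$ when $\omega\neq0$, gives

$$\|Z\Pi-\Pi z\|_{\mathcal W\to\mathcal H}\le\Lambda(2\sqrt d\,\eta_{l-1}+2\delta).$$

Duhamel's formula reads

$$e^{\mathrm iZ}\Pi-\Pi e^{\mathrm iz}=\mathrm i\int_0^1e^{\mathrm i(1-s)Z}(Z\Pi-\Pi z)\,e^{\mathrm isz}\,ds.$$

The first factor is unitary, and Lemma B.4 bounds the last. Also $\|(I-\Pi)e^{\mathrm iz}\|_{\mathcal W\to\mathcal H}\le e\delta$ by (2). Taking adjoints replaces $\omega$ by $-\omega$. Hence

$$[\![U_{v,\omega}-e^{\mathrm i\omega\cdot\zeta_v}]\!]\le e\Lambda(2\sqrt d\,\eta_{l-1}+2\delta)+e\delta\le3d(\eta_{l-1}+\delta).$$

Now sum over frequencies. We have $\|1\|_{\mathcal W}=1$, the term $\omega=0$ of $p_{g,v}$ is exact, and every other frequency has norm at least $1/d$. So

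$$[\![\hat D-D]\!]\le3d^{B+1}(\eta_{l-1}+\delta),\qquad\|p_{g,v}-\mathbb Ey_{g,v}\|\le3d^{B+2}(\eta_{l-1}+\delta).\tag{4}$$

Let $Q=e\,d^B$. By Lemmas B.1 and B.4, $Q$ bounds $\hat D$ on $\mathcal H$ and both $D$ and $D^*$ on $\mathcal W$. By induction over layers, $Q^L$ bounds $\hat J$ on $\mathcal H$ and $J$ on $\mathcal W$. The identities

$$\hat R_g-R_g=\hat D(\hat J-J)+(\hat D-D)J,\qquad(\hat R_g-R_g)^*=\hat J^*(\hat D-D)^*+(\hat J-J)^*D^*$$

give $\eta_l\le Q\eta_{l-1}+3Q^Ld^{B+1}(\eta_{l-1}+\delta)$. Thus $\eta_l+\delta\le d^{CBL}(\eta_{l-1}+\delta)$.

By (4), the error in the lemma is at most $d^{CBL^2}2^{-j}$, with $C$ independent of $C_1$. This is at most $1/d$ when $C_1$ is large. ∎

### B.6 Completing the proof

Let $E_l=\max_g(N^{-1}\mathbb E\|x_g^{(l)}-y_g^{(l)}\|^2)^{1/2}$, so that $E_0=0$.

Each coordinate $z$ of $\zeta$ is centered and 1-Lipschitz. The Poincaré inequality gives $\mathbb Ez^2\le1$ and $\operatorname{Var}(z^2)\le4$, so $\mathbb Ez^4\le5$. By Lemma B.1, $y_{g,v}$ is within $CB/\lambda$ of $\sigma_g(\mu_v+\zeta_v)$ in $L^2$. Moreover,

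$$\mu+\zeta-\sum_fH_{gf}x_f=\sum_fH_{gf}\big[(y_f-x_f)+(p_f-\mathbb Ey_f)\big].$$

Assumption 2.1 and Lemma B.5 give $E_l\le E_{l-1}+1/d+CB/\lambda$. Therefore

$$\|P-\hat P\|_{\rm rms}\le E_L+\frac1d\le\frac{CLB}{\lambda}\le CB^{5/2}L^4\frac{\log d}{\sqrt d}.$$

With Lemma B.3, this proves Theorem 3.1. ∎

## Appendix C: Proof of Theorem 4.1

Fix $h\ge2$, to be chosen from $\epsilon$. Implied constants in this appendix may depend on $h$. Let $b$ be the smallest positive odd integer with $b^{h-1}>2h(k+1)$, and let $n=b^h$. Then $b=\Theta(k^{1/(h-1)})$.

### C.1 The graphs

Consider the torus graph on $\mathbb Z_b^h$, in which each vertex has $2h$ edges. We also read a vertex $v$ as the element of $\mathbb Z_n$ with those base-$b$ digits. Given signs $\kappa_v\in\{\pm1\}$, build a graph with the following nodes.

- **Wires.** For each torus edge $e$ and $i\in\{1,\dots,h\}$, there are two adjacent nodes $(e,i,\pm1)$, of type $(e,i)$.
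- **Gadgets.** For each $v$ and each sign vector $\xi=(\xi_e)_{e\ni v}$ with $\prod_e\xi_e=\kappa_v$, there is a node $(v,\xi)$ of type $v$. It is adjacent to all $(e,i,\xi_e)$ with $e\ni v$.
- **Cells.** For each $v$ there is a path $u_v^1u_v^2u_v^3u_v^4u_v^5$, each of whose nodes has its own type. The node $u_v^2$ is adjacent to all gadget nodes of $v$. For $a=1,3,5$, the edges $u_v^au_{v+1}^a$ form a cycle indexed by $\mathbb Z_n$.
- **Stars.** Number the $O(n)$ types with $h+1$ digits in base $b$. Join each node above, except those on the three cycles, to the centers of $h+1$ new stars. The $t$-th star has $tb+s_t$ leaves, where $s_t$ is the $t$-th digit of the node's type and $1\le t\le h+1$.

The graph is simple, connected and uncolored. It has $N=O(nb)$ nodes, and $\|S\|=O(b)$. Let $\mathcal G^+$ have all $\kappa_v=1$, and let $\mathcal G^-$ differ only in $\kappa_0=-1$.

**Lemma C.1.** $k$-FWL does not distinguish the two graphs, and gives $u_v^1$ the same color in both.

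*Proof.* Route every ordered pair of torus vertices by correcting the coordinates in order. Each vertex lies on at most $hb^{h+1}$ routes. A set whose removal leaves only components of size at most $n/2$ meets at least $n^2/2$ routes, so it has at least $b^{h-1}/(2h)>k+1$ elements. Thus removing at most $k+1$ vertices always leaves a *large* component, of size greater than $n/2$.

It suffices to win the bijective game with $k+1$ pebbles (Hella, 1996), using bijections that fix the cells. For a set $A$ of torus edges, let $\pi_A$ flip the wire signs and gadget coordinates of the edges in $A$, fix the cells, and move stars with their owners. Suppose the vertices of odd degree in $A$ are $\{0\}\triangle\{w\}$. Then $\pi_A$ is an isomorphism between the two graphs once the gadget of $w$ and its stars are removed.

Assign each node to a torus vertex: gadgets and cells to their own vertex, wires to a fixed endpoint, and stars with their owners. Call a vertex *blocked* if a node assigned to it is pebbled. Duplicator maintains that the pebbled pairs agree with such a $\pi_A$, with $w$ in the large component of unblocked vertices. Initially $A=\emptyset$ and $w=0$.

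When a pebble is lifted, she treats each vertex $v$ as follows. She picks $w_v$ in the large component that remains if $v$ is blocked too, and an unblocked path $A_v$ from $w$ to $w_v$. She maps the nodes assigned to $v$ by $\pi_{A\triangle A_v}$. Since $w_v\ne v$, these maps together form a bijection. The map $\pi_{A\triangle A_v}$ agrees with $\pi_A$ on the pebbled nodes, so the invariant is preserved. ∎

Call a network a *detector* if, on both graphs, its outputs lie in $[-1,1]$ and, with probability at least $3/4$, it outputs $\prod_w\kappa_w$ at every $u_v^1$. The expected outputs at each such node then differ by at least one between the graphs. Divide a detector by its gain $\Gamma$. By Lemma C.1, every $k$-invariant encoding then has, on one of the graphs, rms error at least

$$\frac1{2\Gamma}\sqrt{n/N}=\Omega\big(\Gamma^{-1}b^{-1/2}\big).\tag{5}$$

### C.2 Three tools

Our detectors have depth $O(1)$, so a constant loss of gain per layer is harmless.

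**Partial activations.** We specify activations only on the values that arise, in either graph, from a bounded set of *good* inputs. Kirszbraun's theorem extends them to all values with the same Lipschitz constant. We clip the last one to $[-1,1]$.

**Dependence on types.** Three rounds of color refinement determine the types. The first identifies leaves and star centers with their digits, the second their owners, and the third the cycle nodes. We give all star nodes one additional type.

A deterministic channel, started by a constant activation, simulates these rounds. Represent the current colors by rationally independent numbers and apply a multiple of $S+\frac12I$ with norm at most one. The result determines the next color, which the activation looks up. Choosing the scales from the last round backwards makes every lookup 1-Lipschitz, with final type labels $\ell_\theta$ as far apart as we wish.

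Now let $\sigma_\theta$ be $a$-Lipschitz maps on bounded sets, one for each type, with $a\ge1$. For distant labels, the map $(\ell_\theta,s)\mapsto(\ell_\theta,\sigma_\theta(s))$ is $2a$-Lipschitz. For $B=1$, keep the labels in a separate block and use $\ell_\theta+s\mapsto\sigma_\theta(s)$. So activations may depend on the type, at a constant cost per layer.

**Circulants.** Let $f_v$ equal $1,-1,1$ at $u_v^1,u_v^3,u_v^5$ and zero elsewhere. Then $Sf_v=f_{v-1}+f_{v+1}$. Every real symmetric circulant matrix $A$ on $\mathbb Z_n$ is a function of the adjacency matrix of the cycle. Interpolate this function by a polynomial that vanishes on all other eigenvalues of both graphs. The resulting filter has norm $\|A\|$ and acts as $A$ on the span of the $f_v$.

We say that *cell $v$ holds* $s_v$ if its three cycle nodes have this value. By the signal $\sum_vs_vf_v$, cells can apply $A$ to the values they hold at gain $O(1+\|A\|)$.

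### C.3 A detector with scalar activations

Let $y_{e,i}=q_{(e,i,1)}-q_{(e,i,-1)}$. Call $q$ good if $\|q\|_\infty\le n$ and $|y_{e,1}|\ge1/(nb)$ for all $e$. This has probability $1-O(1/b)$.

Set the signal to zero off the wires and apply $I-S$. Wire $(e,i,s)$ obtains $sy_{e,i}$. The wires with $i=1$ take its sign, with Lipschitz constant $nb$, and all other nodes output zero. After one multiplication by $S$, gadget node $(v,\xi)$ has the sum of the signs $\xi_e\operatorname{sign}(y_{e,1})$. This determines their product

$$(-1)^{\beta_v}=\kappa_v\prod_{e\ni v}\operatorname{sign}(y_{e,1}),\qquad\beta_v\in\{0,1\}.$$

Four more hops deliver $\beta_v$ to cell $v$. The senders are the gadget nodes, then the $u_v^2$, then the $u_v^3$, then the $u_v^4$, and received values are kept in a separate channel.

Each edge has two endpoints, so $(-1)^{\sum_v\beta_v}=\prod_v\kappa_v$. There is a symmetric circulant with entries $\pm1$ and norm $O(\sqrt{n\log n})$: choose the signs at random and apply Hoeffding's inequality to each eigenvalue. After applying it, every cell holds an integer congruent to $\sum_v\beta_v$ modulo two. The activation $\cos(\pi s)$ completes the detector.

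The six hops cost $O(b^6)$, so $\Gamma=O(b^7n^{3/2}\sqrt{\log n})$. For large $k$, the bound (5) is at least $b^{-3h/2-9}$. Since $b=\Theta(k^{1/(h-1)})$, part 2 follows by taking $h$ large.

### C.4 A detector with multivariate activations

Let $\nu=2^h$ and let $\mathrm O(\nu)$ be the orthogonal group. In this subsection, $\nu\times\nu$ matrices, their tensor products and tuples of them carry the Frobenius norm.

**Lemma C.2.** There is an $O(\sqrt{b\log b})$-Lipschitz map $\Psi:\mathrm O(\nu)^b\to\mathrm O(\nu)^b$ such that negating any one argument negates all $b$ outputs.

*Proof.* Let $\Psi_j(a)=U_{j0}a_0U_{j1}a_1\cdots U_{j,b-1}a_{b-1}$, where the $U_{ji}$ are independent Haar matrices. The sign property is clear.

Move $a$ with velocity $\dot a_i=X_ia_i$, where the $X_i$ are skew-symmetric. Then

$$\dot\Psi_j\Psi_j^{-1}=\sum_iW_{ji}X_iW_{ji}^T,\qquad W_{ji}=U_{j0}a_0\cdots a_{i-1}U_{ji}.$$

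For fixed $a$, the $W_{ji}$ are independent Haar matrices. Each summand has mean zero because $\operatorname{tr}X_i=0$. For tuples $X,Y$ of norm one, Hoeffding's inequality gives

$$\Pr\Big[\sum_{i,j}\langle Y_j,W_{ji}X_iW_{ji}^T\rangle>t\Big]\le e^{-t^2/2}.$$

The sum is $O(b^2)$-Lipschitz in $(a,X,Y)$, and these triples have a $b^{-2}$-net of size $e^{O(b\log b)}$. By a union bound, some choice of the $U_{ji}$ makes the derivative of $\Psi$ everywhere $O(\sqrt{b\log b})$.

Points at distance $\Delta<1$ are joined by a path in $\mathrm O(\nu)^b$ of length at most $\pi\Delta/2$. For $\Delta\ge1$, use that the range has diameter $O(\sqrt b)$. ∎

**States.** For a sign $\kappa$ and an ordered list of orthogonal matrices $a_e$, define the *state*

$$\iota\big(\kappa,(a_e)\big)=\Big((a_e\otimes a_e)_e,\ \kappa\prod_ea_e\Big).$$

It is unchanged when $\kappa$ and one $a_e$ are both negated. We order the edges at each torus vertex in a fixed way.

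**Initialization.** Let $y_e=(y_{e,i})_i\in\mathbb R^h$. Now call $q$ good if $\|q\|_\infty\le n$ and $\|y_e\|\ge b^{-2}$ for all $e$. This has probability $1-O(1/n)$.

Choose real symmetric $\nu\times\nu$ matrices $\gamma_1,\dots,\gamma_h$ that anticommute and square to the identity, such as the usual tensor products of Pauli $X$ and $Z$ matrices. Then

$$a_e=\sum_i\gamma_i\,y_{e,i}/\|y_e\|$$

is orthogonal. It is odd in $y_e$, and $O(b^2)$-Lipschitz on good inputs.

As in Section C.3, two hops give gadget node $(v,\xi)$ the vectors $\xi_ey_e$. The second hop uses separate channels indexed by $i$ and by the color of $e$ in a proper edge coloring with $O(1)$ colors. The node computes $\iota(1,(\xi_ea_e))=\iota(\kappa_v,(a_e)_{e\ni v})$, which does not depend on $\xi$. Four more hops deliver this state to cell $v$. The gain so far is $O(b^8)$.

**Contraction.** We run stages $t=1,\dots,h$. Before stage $t$, there are current signs $\kappa_v$ on the vertices and current matrices $a_e$ on the edges of directions at least $t$. Cell $v$ holds the state formed from $\kappa_v$ and the matrices on its edges.

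Consider a line $v_0,\dots,v_{b-1}$ of the torus in direction $t$, indexed by the $t$-th digit. Discard the matrices on its own edges and set $\kappa'_{v_j}=\prod_i\kappa_{v_i}$ for every $j$. For each family $e_0,\dots,e_{b-1}$ of parallel edges leaving the line in a later direction, set

$$(a'_{e_j})_j=\Psi(a_{e_0},\dots,a_{e_{b-1}}).$$

The lines at the two ends of a family assign the same matrices, so this defines the data for stage $t+1$. After stage $h$, every cell holds the identity matrix times the product of all the original signs. Its top left entry is the output of a detector.

**Lemma C.3.** The new states on a line are an $O(\sqrt{b\log b})$-Lipschitz function of the old states on that line.

*Proof.* Take two assignments $(\kappa,a)$ and $(\tilde\kappa,\tilde a)$ to the line and its remaining incident edges, whose old states are at distance $\Delta$.

Negating $\tilde a_e$ together with the signs $\tilde\kappa$ at the endpoints of $e$ on the line leaves the old states unchanged. It also leaves the new states unchanged. If $e$ lies in the line, two signs flip and their product does not. If $e$ leaves the line, each new sign flips together with one new matrix at that vertex, by Lemma C.2.

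We may therefore assume $\langle a_e,\tilde a_e\rangle\ge0$ for all $e$. Then

$$\|a_e\otimes a_e-\tilde a_e\otimes\tilde a_e\|^2=2\nu^2-2\langle a_e,\tilde a_e\rangle^2\ge\nu\|a_e-\tilde a_e\|^2,$$

so $\sum_e\|a_e-\tilde a_e\|^2\le\Delta^2$.

If $\kappa=\tilde\kappa$, the claim follows from Lemma C.2, since $\iota$ is $O(1)$-Lipschitz in its matrices. Otherwise the signs differ at some vertex, where

$$\Delta\ge\Big\|\prod_ea_e+\prod_e\tilde a_e\Big\|\ge2\sqrt\nu-2h\Delta.$$

So $\Delta=\Omega(1)$, while the new states on the line have total norm $O(\sqrt b)$. The case $\Delta=0$ shows that the function is well defined. ∎

**Implementing a stage.** Use one block with $b$ slots of $O(1)$ channels each. A cell whose $t$-th digit is $i$ writes its state in slot $i$ and zero in the others. On slot $i\neq0$, apply the sum of the two cyclic shifts by $\pm ib^{t-1}$. On slot $0$, apply the identity. These are symmetric circulants acting on separate channels, so the combined filter has norm at most two.

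In slot $i\ne0$, cell $v_0$ receives from $v_i$ and from a cell with digit $b-i$. The latter wrote zero there, because $b$ is odd. Thus $v_0$ obtains all the old states of its line.

It applies the map of Lemma C.3 and writes the $j$-th new state in slot $j$. Cells with a nonzero digit write zero. Apply the same filter again. In slot $j\ne0$, cell $v_j$ receives from $v_0$ and from a cell with digit $2j\not\equiv0\pmod b$, so it obtains its new state.

Each stage has gain $O(\sqrt{b\log b})$. The detector therefore has depth $O(1)$, block size $B=O(b)$, and gain $\Gamma=O(b^8(b\log b)^{h/2})$. For large $k$, the bound (5) is at least $b^{-h/2-9}$. Since $b=\Theta(k^{1/(h-1)})$, taking $h$ large gives $B\le k^\epsilon$ and error at least $k^{-1/2-\epsilon}$. This proves part 1. ∎
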